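# A short proof that RANDOM EDGE can take $2^{\Omega(n)}$ steps on abstract cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matoušek and Szabó constructed acyclic unique-sink orientations of the $n$-dimensional cube on which RANDOM EDGE, started at a uniformly random vertex, makes $\exp(\Omega(n^{1/3}))$ steps with high probability. We give a short, non-recursive proof of their theorem with $n$ in place of $n^{1/3}$, which is optimal up to the constant in the exponent. The best previous lower bound in this model, due to Hansen and Zwick, was $2^{\Omega(\sqrt{n\log n})}$. Our orientation arises from the uniform one by reversing a family of disjoint faces. The only outside result used is Hoeffding's inequality. We do not claim that the orientation comes from a linear program.

## 1 Introduction

The simplex method minimizes a linear function on a polytope by walking along improving edges, and a *pivot rule* tells it which edge to take. The rule RANDOM EDGE takes one uniformly at random. This paper concerns the length of the resulting walk in the standard combinatorial model.

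**Abstract objective functions.** An *acyclic unique-sink orientation* (AUSO) of the cube $[0,1]^n$ is an orientation of its edges that has no directed cycle and induces exactly one sink on every nonempty face. The notion goes back to Williamson Hoke [15] and Kalai [9]. A generic linear function on a polytope combinatorially equivalent to the cube induces an AUSO, but not all AUSOs arise in this way. The rule RANDOM FACET finds the sink of any AUSO in at most $e^{2\sqrt n}$ expected steps [3].

**Random edge.** On an AUSO, RANDOM EDGE leaves the current vertex along a uniformly random outgoing edge, and it stops at the sink. Matoušek and Szabó [10] proved that for some $c>0$ and all large $n$ there is an AUSO on which this walk, from a random start, lasts at least $e^{cn^{1/3}}$ steps with probability at least $1-e^{-cn^{1/3}}$. Their construction is recursive. Each round doubles the running time by forming a product with randomly permuted Klee–Minty cubes and reorienting hypersinks, two operations due to Schurr and Szabó [13]. The analysis rests on a drift estimate for an auxiliary "walk with reshuffles".

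The closest later work is that of Hansen and Zwick [6]. They streamlined this recursion, keeping the same two operations, and raised the bound to $2^{\Omega(\sqrt{n\log n})}$ expected steps. Gärtner and Thomas [4] observed that RANDOM EDGE is subexponential on both constructions, and they recorded as open whether it is subexponential on all AUSOs.

We dispense with the recursion, the products, the Klee–Minty cubes and the reshuffles. The resulting proof also answers that question in the negative.

**Theorem 1** *Let $c=10^{-9}$. For every sufficiently large $n$, the $n$-dimensional cube has an AUSO on which RANDOM EDGE, started at a uniformly random vertex, makes at least $e^{cn}$ steps with probability at least $1-e^{-cn}$.*

Since $n\ge n^{1/3}$, this contains the theorem of [10], including its probability bound.

**Remarks and further work.**

1. A walk in an acyclic orientation has fewer than $2^n$ steps, so only the value of $c$ can be improved. We have not tried to optimize it. Hansen, Paterson and Zwick [5] bound the expected number of steps by $O(1.8^n)$.

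2. The theorem concerns abstract cubes only. For actual linear programs, a superpolynomial lower bound was proved by Friedmann, Hansen and Zwick [2]. We do not know whether our method has a geometric counterpart.

3. Several ingredients are old. That reversing disjoint faces of the uniform orientation preserves unique sinks follows from the reorientation principle of Schurr and Szabó [13]; we include a direct proof. Sets of vertices that the walk cannot leave are used in [10]. Large families of nearly disjoint sets are standard, for instance as the designs of Nisan and Wigderson [12]. Leading a local search along a long route without shortcuts is the theme of the long path problems of Horn, Goldberg and Deb [8], where no condition is imposed on proper faces.

4. Baligács, Disser and Mosis [1] recently used recursive face replacements to show that every randomized algorithm needs $n^{\Omega(\log n)}$ expected queries to find the sink of some AUSO. That result covers all algorithms, but it does not imply the bound of [10].

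## 2 Preliminaries and the basic idea

**Preliminaries on AUSOs.** We identify the vertices of the cube with the subsets of $[n]=\{1,\dots,n\}$ and write $\oplus$ for symmetric difference. The edge between $v$ and $v\oplus\{x\}$ has *label* $x$, and traversing it *flips* $x$. An edge points *up* if it is directed towards the larger set, and *down* otherwise. As in Szabó and Welzl [14], the *outmap* $s(v)$ is the set of labels of the edges leaving $v$. The *uniform orientation towards $z$* has outmap $s(v)=v\oplus z$.

**Nearly disjoint sets.** For the rest of the paper, $n$ is large and
$$k=\Big\lfloor \frac{n}{2\cdot10^6}\Big\rfloor,\qquad N=\lceil e^{k/240}\rceil,\qquad \varepsilon=e^{-k/120},\qquad Y=\{1,\dots,\lfloor n/2\rfloor\}.$$
Thus $10^6k\le |Y|\le n/2$.

**Lemma 2** *There are sets $I_0,I_1,\dots,I_N\subseteq Y$, each of size $200k$, such that $|I_i\cap I_j|\le k$ whenever $i\ne j$.*

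**Proof.** Choose the sets independently and uniformly among the $200k$-element subsets of $Y$. Two of them have $k$ or more common elements with probability at most
$$\binom{200k}{k}\Big(\frac{200k}{|Y|}\Big)^k\le\Big(\frac{200e}{5000}\Big)^k<9^{-k},$$
and there are at most $N^2<9^k$ pairs. □

**The basic idea.** This paragraph is only motivation. We lead the walk past $I_0,I_1,\dots,I_N$ in turn. Suppose that the current vertex consists of a fair part of $I_{j-1}$ and little else. We direct the walk towards $I_j$, so that it collects elements of $I_j$ and loses the others. When few others remain, we direct it towards $\emptyset$. All elements then disappear at the same rate. Since those of $I_j$ are in a large majority, a fair part of $I_j$ survives until the vertex contains little else, and the next round begins. Because the sets are nearly disjoint, different rounds prescribe directions in disjoint parts of the cube. So the same $n$ coordinates can serve exponentially many rounds.

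## 3 Walk towards a fixed vertex

The *descent from $v$ to $z$* is the path that starts at $v$ and flips each element of $v\oplus z$ once, in a uniformly random order. At a vertex $u\neq z$, given its past, it flips a uniformly random element of $u\oplus z$. Hence, in any orientation, we may let RANDOM EDGE started at $v$ *follow* this descent for as long as the current vertex $u$ satisfies $s(u)=u\oplus z$.

The next proposition contains all the estimates that we need about the walk.

**Proposition 3** *Let $I\subseteq Y$ have size $200k$.*

(i) *Suppose that $|v\setminus I|\ge 24k$. With probability at least $1-2\varepsilon$, the first vertex of the descent from $v$ to $I$ with exactly $4k$ elements outside $I$ has at least $150k$ elements in $I$.*

(ii) *Suppose that $|v\setminus I|=4k$ and $|v\cap I|\ge150k$. With probability at least $1-2\varepsilon$, the descent from $v$ to $\emptyset$ visits a vertex with at most $k$ elements outside $I$ and at least $25k$ elements in $I$.*

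(iii) *Suppose that $v$ is a uniformly random vertex. With probability at least $1-2^{-k}$, the first vertex of the descent from $v$ to $I$ that is a subset of $Y$ differs from $I$ in fewer than $k$ coordinates.*

**Proof.** To generate the descent from $v$ to $z$, give the elements of $[n]$ independent uniform times in $[0,1]$, and flip those of $v\oplus z$ in order of time. Call an element *late* if its time exceeds $4/5$. The vertex $w$ occupied at time $4/5$ agrees with $v$ on the late elements and with $z$ on the others.

Hoeffding's inequality [7] says that if $L$ is binomial with parameters $\ell$ and $p$, and $\delta>0$, then each of the events $L\le(p-\delta)\ell$ and $L\ge(p+\delta)\ell$ has probability at most $e^{-2\delta^2\ell}$. Take $p=1/5$ and $\delta=1/30$. For a fixed set $S$ with $|S|\ge4k$, each of the statements

- more than $|S|/6$ elements of $S$ are late,
- fewer than $|S|/4$ elements of $S$ are late

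then fails with probability at most $e^{-8k/900}\le\varepsilon$.

(i) With probability at least $1-2\varepsilon$, more than $4k$ elements of $v\setminus I$ and fewer than $50k$ elements of $I$ are late. Then $|w\setminus I|>4k$ and $|w\cap I|>150k$. So the vertex in question comes after $w$, and this descent never loses an element of $I$.

(ii) With probability at least $1-2\varepsilon$, fewer than $k$ elements of $v\setminus I$ and more than $25k$ elements of $v\cap I$ are late. Then $w$, the set of late elements of $v$, is as required.

(iii) If the vertex in question differs from $I$ in $k$ or more coordinates, then the descent has at least $k$ steps and its last $k$ flips all lie in $Y$. The set $v\oplus I$ is uniformly random. So, given that there are at least $k$ steps, the last $k$ flips form a uniformly random $k$-element subset of $[n]$. This subset lies in $Y$ with probability at most $(|Y|/n)^k\le2^{-k}$. □

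## 4 The construction

Fix sets $I_0,\dots,I_N$ as in Lemma 2. For $j=1,\dots,N$ let
$$D_j=\{v\subseteq Y:\ |v\setminus(I_{j-1}\cup I_j)|\le k\},\qquad R_j=\{v\in D_j:\ |v\setminus I_j|>4k\},$$
and let $R_0=\{v\subseteq[n]:\ v\not\subseteq Y\}$. We call $R_0,\dots,R_N$ the *regions*. They have the following properties.

(a) *Each $D_j$ is closed under taking subsets, and whether $v\in R_j$ depends only on $v\setminus I_j$.* This is immediate from the definitions.

(b) *If $v\in D_i$ and $l\notin\{i-1,i\}$, then $|v\cap I_l|\le3k$.* Indeed, $v\cap I_l$ has at most $k$ elements in $I_{i-1}$, at most $k$ in $I_i$, and at most $k$ elsewhere.

(c) *If $j<i$, then $R_j\cap D_i=\emptyset$. In particular, the regions are disjoint.* For $j=0$ this is clear. For $j\ge1$, by (b) every $v\in D_j\cap D_i$ satisfies $|v\setminus I_j|\le k+|v\cap I_{j-1}|\le4k$, and so $v\notin R_j$.

Define the *target* of a vertex $v$ by
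$$z(v)=\begin{cases}I_j&\text{if } v\in R_j,\\ \emptyset&\text{if $v$ lies in no region.}\end{cases}$$
By (a),
$$v\oplus w\subseteq z(v)\quad\Longrightarrow\quad z(w)=z(v).\tag{$*$}$$
We let an edge $\{v,w\}$ point up if its label lies in $z(v)$, and down otherwise. By $(*)$, it does not matter which endpoint is called $v$. The resulting orientation $A$ has outmap
$$s(v)=v\oplus z(v).$$

**Lemma 4** *$A$ is an AUSO.*

**Proof.** Let the *rank* of $v$ be the largest $i$ with $v\in D_i$, or $0$ if there is none. By (c), the vertices of $R_j$ have rank $j$. By (a), a step down cannot decrease the rank, and a step up stays within one region. So all vertices of a directed cycle would have the same rank $j$, and every step up on the cycle would lie in $R_j$ and have its label in $I_j$. Elements outside $I_j$ are then never added along the cycle, and hence never removed either. The cycle has at least one step up, so by (a) it lies entirely in $R_j$. But its labels are all in $I_j$, so all its edges point up, which is impossible. Thus $A$ is acyclic, and every nonempty face has a sink.

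Let $v$ and $w$ be sinks of the same face. Then no element of $v\oplus w$ lies in $s(v)$ or in $s(w)$, that is,
$$v\setminus w\subseteq z(v)\setminus z(w)\qquad\text{and}\qquad w\setminus v\subseteq z(w)\setminus z(v).$$
Applying $(*)$ twice gives $z(v)=z(v\cap w)=z(w)$. So both right-hand sides are empty, and $v=w$. □

**Proof of Theorem 1.** For $1\le j\le N$, call a vertex $v$ *$j$-ready* if $v\in D_j$ and $|v\cap I_{j-1}|\ge25k$. Such a vertex has $|v\setminus I_j|\ge24k$, and so it lies in $R_j$.

From its random start, RANDOM EDGE on $A$ follows the descent to $I_0$ until it first meets a vertex outside $R_0$, that is, a subset of $Y$. By Proposition 3(iii), with probability at least $1-2^{-k}$ this vertex differs from $I_0$ in fewer than $k$ coordinates, and then it is $1$-ready.

We claim that *from any $j$-ready vertex $v$ with $j<N$, the walk reaches a $(j+1)$-ready vertex with probability at least $1-4\varepsilon$.*

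Consider the descent from $v$ to $I_j$, and let $v'$ be its first vertex with $|v'\setminus I_j|=4k$. This descent adds only elements of $I_j$, so it stays in $D_j$, and all its vertices before $v'$ lie in $R_j$. Hence the walk follows it to $v'$. By Proposition 3(i), we have $|v'\cap I_j|\ge150k$ with probability at least $1-2\varepsilon$.

Condition on such a $v'$ and consider a fresh descent from $v'$ to $\emptyset$. By Proposition 3(ii), with probability at least $1-2\varepsilon$ it visits a vertex $w$ with $|w\setminus I_j|\le k$ and $|w\cap I_j|\ge25k$. Suppose that it does. Then $w\in D_{j+1}$, so the first vertex $v''$ of this descent in $D_{j+1}$ contains $w$ and is $(j+1)$-ready. Every vertex $u$ before $v''$ satisfies $w\subseteq u\subseteq v'$ and lies in no region:

- $u\notin R_0$, since $u\subseteq Y$;
- $u\notin R_j$, since $|u\setminus I_j|\le4k$;
- $u\notin R_{j+1}$, since $u\notin D_{j+1}$;
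- $u\notin R_i$ for every other $i$, by (b), since $|u\cap I_j|\ge25k$.

So all these vertices have target $\emptyset$, and the walk follows the descent to $v''$. This proves the claim.

By the Markov property and the union bound, the walk visits all of $R_1,\dots,R_N$ with probability at least
$$1-2^{-k}-4(N-1)\varepsilon\ \ge\ 1-5e^{-k/240}.$$
These regions are disjoint and none contains the sink $\emptyset$, so in this case the walk makes at least $N\ge e^{k/240}$ steps. For large $n$ we have $k/240\ge2\cdot10^{-9}n\ge cn+\ln5$, and the theorem follows. □
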